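# Direct Search with Gaussian Polling under a Bounded Laplacian

Claude

*Autonomous unpublished manuscript*

**Abstract**

Direct search with a few random polling directions is known to reach a gradient of size $\epsilon$ in $\mathcal O(n\nu\epsilon^{-2})$ iterations with overwhelmingly high probability, where $n$ is the dimension and $\nu$ is a Lipschitz constant of the gradient. We show that, for independent Gaussian directions, $n\nu$ can be replaced by a bound $\Lambda$ on the absolute value of the Laplacian. Neither a Lipschitz gradient nor sufficient decrease is needed, and the method is not given $\Lambda$ or $\epsilon$.

For a continuously differentiable objective with initial gap $\beta$, uncapped step sizes, and forcing function $c\alpha^2/2$ with $c\ge0$, the number of iterations has an exponential tail beyond $\mathcal O((\Lambda+nc)\beta\epsilon^{-2})$ plus a logarithmic term for the initial step size. This holds when the number of directions exceeds $1.82$ times the known convergence threshold, as it does for two directions with step size doubling and halving. Down to the threshold itself, it holds with an extra logarithmic factor, or with $\Lambda+\nu$ in place of $\Lambda$ if the gradient is Lipschitz continuous. In high dimension the order $\Lambda\beta\epsilon^{-2}$ is optimal among methods that use function values only.

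**Keywords:** Derivative-free optimization, direct-search methods, Gaussian directions, worst case complexity, Laplacian, simple decrease.

## 1 Introduction

A direct-search method compares the objective at the current point with its values at a few polling points [10]. If one of them is better, the method moves there and multiplies the step size by $\gamma>1$. Otherwise it stays and multiplies the step size by $\theta<1$. The step size is thus learned from comparisons alone.

Gratton, Royer, Vicente, and Zhang [6] analyzed this scheme for random directions. Suppose that $f:\mathbb R^n\to\mathbb R$ has a $\nu$-Lipschitz gradient and initial gap $\beta$, and that a step of size $\alpha$ must decrease $f$ by more than $c\alpha^2/2$, with $c>0$. Let $m$ directions be drawn uniformly from the unit sphere, where $m>m_0=\log_2(1-\ln\theta/\ln\gamma)$. Their main theorem shows that, for small $\epsilon$, a gradient of size $\epsilon$ is reached with overwhelmingly high probability within

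$$\mathcal O\left(\frac{n(c+\nu)^2}{c}\,(\beta+c\alpha_0^2)\,\epsilon^{-2}\right)\tag{1}$$

iterations, where $\alpha_0$ is the initial step size. The best choice of $c$ gives the factor $n\nu$. The analysis was extended to random subspaces in [16], and Huang and Zhang [9] showed that convergence can fail when $m<m_0$.

The factor $n\nu$ charges the largest curvature to every direction. In this paper we prove that the same algorithm, with Gaussian directions that are not normalized, pays only for the sum of the curvatures. Assume that $f$ is continuously differentiable and bounded below, and that $|\Delta f|\le\Lambda$, where $\Delta$ is the Laplacian. If $m>1.82\,m_0$ and the step size is not capped, then for every $c\ge0$ the bound becomes

$$\mathcal O\left((\Lambda+nc)\,\beta\,\epsilon^{-2}+\left|\ln\frac{(\Lambda+nc)\alpha_0}{\sqrt n\,\epsilon}\right|+1\right),\tag{2}$$

again with an exponentially small failure probability. The hidden constant depends only on $\gamma$, $\theta$, and $m$. For every $m>m_0$, the bound holds with $\Lambda$ replaced by $\Lambda\ln(e+\Lambda\beta\epsilon^{-2})$, or by $\Lambda+\nu$ if the gradient is $\nu$-Lipschitz. In the latter case one can take $\Lambda\le n\nu$, so the leading term is never of larger order than (1). With simple decrease ($c=0$), the dimension enters (2) only through $\alpha_0/\sqrt n$ in the logarithm. For the unit directions of [6] and $c>0$, we obtain a weaker result in which $\nu$ in (1) is replaced by $\Lambda\ln(e+\Lambda\beta\epsilon^{-2})/n$.

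The proof does not use the angle between a direction and the gradient. We show that, on a Gaussian polling distribution, $f$ differs in mean square from a quadratic polynomial by an amount that depends on $\Lambda$ but not on $n$. The polynomial may have very large curvature. However, a nonzero centered Gaussian quadratic polynomial is always negative with probability at least $0.3173$, and this keeps the step size from collapsing. The same expansion shows that a large step rarely gives a tiny decrease unless it lands at a nearly stationary point. This fact takes over the role of sufficient decrease.

Two lines of recent work are closest to ours. The first concerns adaptive step sizes without sufficient decrease. He [8] proved an expected bound $\mathcal O(n\nu\beta\epsilon^{-2})$ for the (1+1) evolution strategy with the one-fifth rule, which is our algorithm with $m=1$, $c=0$, and $\gamma\theta^4=1$. Bound (2) covers that method, replaces $n\nu$ by $\Lambda$, and has an exponential tail. We borrow from [8] the device of splitting a large Gaussian step into two independent ones. On strongly convex quadratics, the rate of that method was already known to depend on the trace of the Hessian [13].

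The second line concerns methods with prescribed step sizes, for which $n$ has been replaced by an effective dimension [12, 18]. The bound $\mathcal O(\Lambda\beta\epsilon^{-2})$ is proved in [15] for the two-point method when $\Lambda$ bounds the nuclear norm of the Hessian. Peng, Tang, and Jia [14] prove it for a monotone two-point method and for the three-point method of [1] when $\Lambda$ bounds both $\nu$ and the sum of the positive eigenvalues on the initial level set. They also give a matching lower bound. Our class of functions strictly contains that of [15]. It neither contains nor is contained in that of [14], since we allow eigenvalues to cancel and the gradient to be non-Lipschitz, but bound the Laplacian from both sides and everywhere. To our knowledge, (2) is the first bound of this type on nonconvex functions for a method whose step size adapts through comparisons.

Section 2 states the algorithm and the assumptions. Section 3 studies a single polling point, and Section 4 proves the main result. Section 5 treats unit directions and optimality, and shows that an upper bound on the Laplacian alone is not enough for (2). Section 6 concludes.

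## 2 Direct search with Gaussian polling

We consider the algorithm of [6] with $\gamma>1$, and allow the forcing function $\rho$ to vanish.

**Algorithm 2.1 (Direct search)** *Choose $x_0\in\mathbb R^n$, $0<\alpha_0<\alpha_{\max}\le\infty$, $0<\theta<1<\gamma$, and $\rho:(0,\infty)\to[0,\infty)$. For $k=0,1,\ldots$, do the following.*

**Poll step.** Generate a finite set $D_k$ of directions. If $f(x_k+\alpha_kd)<f(x_k)-\rho(\alpha_k)$ for some $d\in D_k$, the iteration is successful, and $x_{k+1}=x_k+\alpha_kd$ for one such $d$. Otherwise $x_{k+1}=x_k$.

**Step size update.** Set $\alpha_{k+1}=\min\{\gamma\alpha_k,\alpha_{\max}\}$ after a success and $\alpha_{k+1}=\theta\alpha_k$ otherwise.

Any measurable rule may select $d$, so both opportunistic and complete polling are covered. We write $\mathfrak D_k$, $X_k$, $\mathcal A_k$, and $G_k$ for the random versions of $D_k$, $x_k$, $\alpha_k$, and $g_k=\nabla f(x_k)$. The history before $\mathfrak D_k$ is drawn is denoted by $\mathcal F_k$. Let $\tilde G_k$ be a gradient of least norm among $G_0,\ldots,G_k$, and let $K_\epsilon$ be the first $k$ with $\|G_k\|\le\epsilon$. Finally, let

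$$p_0=\frac{\ln\theta}{\ln(\theta/\gamma)},\qquad\text{so that}\qquad 1-p_0=2^{-m_0}.$$

### 2.1 Assumptions

**Assumption 2.1** *The function $f$ is continuously differentiable and $f\ge f_{\rm low}$ on $\mathbb R^n$. Its Laplacian, in the sense of distributions, is a function satisfying $|\Delta f|\le\Lambda$ almost everywhere, with $\Lambda>0$.*

We set $\beta=f(x_0)-f_{\rm low}$ and assume $\beta>0$. A function with a $\nu$-Lipschitz gradient satisfies the Laplacian bound with $\Lambda=n\nu$.

**Assumption 2.2** *The forcing function satisfies $\rho(\alpha)=o(\alpha)$ as $\alpha\to0^+$.*

**Assumption 2.3** *Each $\mathfrak D_k$ consists of $m$ independent $N(0,I/n)$ vectors, independent of $\mathcal F_k$.*

Assumptions 2.1 and 2.2 are in force throughout Sections 3 and 4. Adapting a definition of [6], for $L>0$ and $t>0$ we let

$$\varphi_L(t)=\inf\left\{\alpha>0:\ \frac{\rho(\alpha)}{\alpha}+\frac{L\alpha}{n}\ge t\right\}.\tag{3}$$

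Then $0<\varphi_L(t)\le nt/L$. If $\rho(\alpha)=c\alpha^2/2$, then $\varphi_L(t)=nt/(L+nc/2)$.

The next lemma serves only to justify integrations, so its constants may depend on $n$ and $f$.

**Lemma 2.1** *Under Assumption 2.1, $f(x)=\mathcal O(\|x\|^2)$ and $\|\nabla f(x)\|=\mathcal O(\|x\|)$ as $\|x\|\to\infty$.*

**Proof.** Let $u=f-f_{\rm low}\ge0$ and $r=1+\|x\|$. The function $y\mapsto u(y)+\Lambda\|y-x\|^2/(2n)$ is subharmonic. Hence $u(x)$ exceeds the average of $u$ over the ball $B(x,r)$ by at most $\Lambda r^2/(2n)$. That average is at most $2^n$ times the average over $B(0,2r)$. The latter is at most $u(0)+2\Lambda r^2/n$, because $u(y)-\Lambda\|y\|^2/(2n)$ is superharmonic. This proves the first claim.

The second follows from the interior estimate $\|\nabla u(x)\|\le C_n(r^{-1}\sup_{B(x,r)}|u|+r\Lambda)$ for Poisson's equation [5, Theorem 3.9], applied to mollifications of $u$. □

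### 2.2 Two illustrations

Assumption 2.1 does not imply that the gradient is Lipschitz continuous. Take $f(x)=x_1x_2\ln(1+r^{-2})$, where $r^2=x_1^2+x_2^2$ and $f=0$ when $r=0$. Then $|f|\le1/2$ and

$$|\Delta f|=\frac{|x_1x_2|\,(8+4r^2)}{r^2(1+r^2)^2}\le4,$$

whereas $\partial_1f=x_2\ln(1+x_2^{-2})$ on $\{x_1=0\}$.

For smooth functions, the Laplacian can be much smaller than the nuclear norm of the Hessian. Let $n$ be even, $u=\|x\|^2/n$, and

$$f(x)=e^{-u}\sin\left(\frac{1}{2\sqrt n}\sum_{i=1}^{n/2}\left(x_i^2-x_{i+n/2}^2\right)\right).$$

Then $|f|\le1$ and $|\Delta f|\le(2+9u)e^{-u}\le5$ in every dimension. At the origin, the Hessian has nuclear norm $\sqrt n$, and its positive eigenvalues sum to $\sqrt n/2$.

## 3 Probabilistic decrease under a bounded Laplacian

Let $Z\sim N(0,I)$. A polling point has the law of $x+\sigma Z$ with $\sigma=\alpha/\sqrt n$. In this section, $L^1$ and $L^2$ norms are taken with respect to the law of $Z$, and $C$ denotes absolute constants.

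We use the Carbery–Wright inequality [2, Theorem 8]: for every nonzero polynomial $P$ of degree at most two,

$$\mathbb P\left(|P(Z)|\le t\|P\|_{L^2}\right)\le C\sqrt t\qquad(t>0).\tag{4}$$

In particular, $\|P\|_{L^2}\le C\|P\|_{L^1}$.

### 3.1 A second-order expansion in mean square

Fix $x$, and let $g=\nabla f(x)$ and $\xi_\sigma(z)=f(x+\sigma z)-f(x)$. Let $Q_\sigma(z)=z^\top A_\sigma z-\operatorname{tr}A_\sigma$, with $A_\sigma$ symmetric, be the orthogonal projection of $\xi_\sigma$ onto the Hermite polynomials of degree two. Define

$$P_\sigma(z)=\sigma g^\top z+Q_\sigma(z),\qquad R_\sigma=\xi_\sigma-P_\sigma.$$

The polynomial $P_\sigma$ has mean zero, and

$$\|P_\sigma\|_{L^2}^2=\sigma^2\|g\|^2+2\|A_\sigma\|_F^2,\qquad\|\nabla P_\sigma\|_{L^2}^2\le2\|P_\sigma\|_{L^2}^2.\tag{5}$$

It is classical that a function with a bounded Laplacian is locally close to a quadratic. We need a form of this fact whose constants do not depend on $n$.

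**Lemma 3.1** *For all $0<\sigma\le s$,*

$$|\mathbb E\,\xi_\sigma(Z)|\le\tfrac12\Lambda\sigma^2,\qquad\|R_\sigma\|_{L^2}\le2\Lambda\sigma^2,\qquad\|\nabla R_\sigma\|_{L^2}\le2\Lambda\sigma^2,\tag{6}$$

$$\left\|\sigma^{-2}Q_\sigma-s^{-2}Q_s\right\|_{L^2}\le\Lambda\ln(s/\sigma).\tag{7}$$

**Proof.** Let $\{H_i\}$ be the orthonormal Hermite basis, and write $j=j(i)$ for the degree of $H_i$. Define

$$u_i(\sigma)=\mathbb E[\xi_\sigma(Z)H_i(Z)],\qquad v_i(\sigma)=\mathbb E[\Delta f(x+\sigma Z)H_i(Z)].$$

By Parseval's identity, $\sum_iv_i(\sigma)^2\le\Lambda^2$. Integration by parts, which Lemma 2.1 permits, gives

$$\sigma^2v_i=\mathbb E[(Z^\top\nabla\xi_\sigma)H_i]-\mathbb E[\nabla\xi_\sigma^\top\nabla H_i]=\sigma u_i'-ju_i.$$

Equivalently,

$$(\sigma^{-j}u_i)'=\sigma^{1-j}v_i.\tag{8}$$

For $j=0$, integrating from zero gives the first bound in (6). For $j=1$, the vector of the $u_i(\sigma)/\sigma$ tends to $g$ as $\sigma\to0$. Hence the part of $R_\sigma$ of degree one has norm at most $\Lambda\sigma^2$. For $j=2$, integrating from $\sigma$ to $s$ gives (7).

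For $j\ge3$, Lemma 2.1 shows that $\sigma^{-j}u_i(\sigma)\to0$ as $\sigma\to\infty$. Integrating (8) from infinity,

$$u_i(\sigma)=-\sigma^2\int_0^\infty e^{-(j-2)t}\,v_i(\sigma e^t)\,dt.$$

By the Cauchy–Schwarz inequality, $(j-2)u_i(\sigma)^2\le\sigma^4\int_0^\infty e^{-t}v_i(\sigma e^t)^2\,dt$. Therefore

$$\sum_{i:\,j\ge3}(j-2)\,u_i(\sigma)^2\le\Lambda^2\sigma^4.$$

Adding up the degrees, $\|R_\sigma\|_{L^2}^2\le(\frac14+1+1)\Lambda^2\sigma^4$. In $\|\nabla R_\sigma\|_{L^2}^2$ each squared coefficient carries the weight $j$, and $j\le3(j-2)$ for $j\ge3$. Thus $\|\nabla R_\sigma\|_{L^2}^2\le(1+3)\Lambda^2\sigma^4$. □

The quadratic term is not bounded by a multiple of $\Lambda\sigma^2$, but it exceeds one by at most a logarithmic factor.

**Lemma 3.2** *Let $f(x)\le f(x_0)$, $\epsilon>0$, $\tau\in(0,1]$, and $L=\Lambda\ln(e+\Lambda\beta\epsilon^{-2})$. If $\sigma\le\tau\epsilon/L$, then $\|Q_\sigma\|_{L^2}\le C\sqrt\tau\,\sigma\epsilon$.*

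**Proof.** Let $s=\max\{\sigma,\sqrt{\beta/\Lambda}\}$. Since $\xi_s\ge-\beta$, (6) gives $\|\xi_s\|_{L^1}\le2\beta+\Lambda s^2/2$, and then $\|P_s\|_{L^1}\le5\Lambda s^2$. As $Q_s$ is the even part of $P_s$,

$$\|Q_s\|_{L^2}\le C\|Q_s\|_{L^1}\le C\|P_s\|_{L^1}\le5C\Lambda s^2.$$

By (7), $\|Q_\sigma\|_{L^2}\le\Lambda\sigma^2[5C+\ln(s/\sigma)]$. Write $\ell=L/\Lambda\ge1$ and $\sigma=t\epsilon/L$, with $t\le\tau$. Then $\Lambda\sigma^2=t\sigma\epsilon/\ell$ and $\ln(s/\sigma)\le2\ell+\ln(1/t)$. Hence $\|Q_\sigma\|_{L^2}\le t[5C+2+\ln(1/t)]\sigma\epsilon$, which is at most an absolute multiple of $\sqrt\tau\,\sigma\epsilon$. □

### 3.2 Small step sizes

Let $q_*=\mathbb P(Z_1^2>1)=0.3173\ldots$ The following lemma is proved in Appendix A.

**Lemma 3.3** *Let $P(z)=b^\top z+z^\top Az-\operatorname{tr}A$ be nonzero, with $A$ symmetric, and let $\|A\|$ be the spectral norm. Then*

$$\mathbb P(P(Z)<0)\ \ge\ \max\left\{q_*,\ \frac12-\frac{3\|A\|}{\|P\|_{L^2}}\right\}.$$

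The constant $q_*$ is attained by $P(z)=1-z_1^2$. Extremal inequalities of this kind for semidefinite forms with $b=0$ are due to Székely and Bakirov [17]. A smaller constant for indefinite forms is given in [7].

The two bounds in Lemma 3.3 lead to three choices of a probability $q$ and a curvature constant $L$:

- **(a)** $q=q_*$ and $L=\Lambda$;
- **(b)** $q=1/2$ and $L=\Lambda\ln(e+\Lambda\beta\epsilon^{-2})$;
- **(c)** $q=1/2$ and $L=\Lambda+\nu$, provided that $\nabla f$ is $\nu$-Lipschitz.

**Lemma 3.4** *Let $(q,L)$ be as in (a), (b), or (c), and let $\tau\in(0,1]$. If $f(x)\le f(x_0)$, $\|g\|>\epsilon$, and $\alpha<\varphi_L(\tau\epsilon/\sqrt n)$, then*

$$\mathbb P\left(f(x+\alpha Z/\sqrt n)<f(x)-\rho(\alpha)\right)\ge q-C\tau^{2/5}.$$

**Proof.** Let $\sigma=\alpha/\sqrt n$ and $w=\|P_\sigma\|_{L^2}$. By (3) and (5),

$$\rho(\alpha)+L\sigma^2<\tau\sigma\epsilon\le\tau w.\tag{9}$$

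In particular, $\|R_\sigma\|_{L^2}\le2\tau w$. The required decrease occurs whenever $P_\sigma<-2\tau^{4/5}w$ and $|R_\sigma|\le\tau^{4/5}w$. By (4) and Chebyshev's inequality, its probability is at least $\mathbb P(P_\sigma<0)-C\tau^{2/5}$.

It remains to apply Lemma 3.3. Case (a) is immediate. In case (b), Lemma 3.2 gives $\|A_\sigma\|\le\|Q_\sigma\|_{L^2}\le C\sqrt\tau\,w$. In case (c), integration by parts gives $A_\sigma=\frac12\sigma^2\,\mathbb E\,\nabla^2f(x+\sigma Z)$, so $\|A_\sigma\|\le\nu\sigma^2/2\le\tau w$ by (9). □

### 3.3 Large step sizes

The next lemma says that, away from nearly stationary points, the value of $f$ at a polling point cannot concentrate. It holds however large the step size is.

**Lemma 3.5** *Let $\tau\in(0,1]$, $0<s\le\tau\epsilon/\Lambda$, and $\sigma\ge s$. For every $x$ and every interval $J$ of length at most $\tau s\epsilon$,*

$$\mathbb P\left(f(x+\sigma Z)\in J,\ \|\nabla f(x+\sigma Z)\|>\epsilon\right)\le C\tau^{1/3}.$$

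**Proof.** The point $x+\sigma Z$ has the law of $x+\sqrt{\sigma^2-s^2}\,Z'+sZ$, where $Z'$ is an independent copy of $Z$. By conditioning on $Z'$, it suffices to treat $\sigma=s$ with $x$ arbitrary. By (6), both $R_s$ and $\nabla R_s$ have $L^2$ norm at most $2\tau s\epsilon$.

Suppose first that $\|P_s\|_{L^2}\le\tau^{1/6}s\epsilon$. Since $s\nabla f(x+sz)=\nabla P_s(z)+\nabla R_s(z)$, (5) shows that $\nabla f(x+sZ)$ has $L^2$ norm at most $4\tau^{1/6}\epsilon$. Thus its norm exceeds $\epsilon$ with probability at most $16\tau^{1/3}$.

Suppose now that $\|P_s\|_{L^2}>\tau^{1/6}s\epsilon$, and let $f(x)+t$ be the midpoint of $J$. As $P_s$ has mean zero, $\|P_s-t\|_{L^2}\ge\|P_s\|_{L^2}$. If $f(x+sZ)\in J$, then

$$|R_s|>\tau^{5/6}s\epsilon\qquad\text{or}\qquad|P_s-t|\le2\tau^{5/6}s\epsilon\le2\tau^{2/3}\|P_s-t\|_{L^2}.$$

The first event has probability at most $4\tau^{1/3}$. By (4), the second has probability at most $C\tau^{1/3}$. □

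## 4 Global rate for direct search with Gaussian polling

As in [3, 6], we first count iterations along an arbitrary realization and then apply a concentration inequality. The count has to allow for successful iterations that bring almost no decrease.

### 4.1 Step size behavior and number of successful iterations

Fix $\epsilon>0$, $h>0$, and $0<\bar\alpha\le\alpha_{\max}/\gamma$. Let $Y_l$ be the indicator that iteration $l$ is successful. Let $W_l$ be the indicator of the event

$$\left\{Y_l=1,\quad\mathcal A_l\ge\theta\bar\alpha/\gamma,\quad f(X_l)-f(X_{l+1})\le h,\quad\|G_{l+1}\|>\epsilon\right\}.$$

Their realizations are $y_l$ and $w_l$. Define

$$\Gamma=\frac{\beta}{p_0h}+\frac{|\ln(\alpha_0/\bar\alpha)|+\ln(\gamma/\theta)}{\ln(1/\theta)}.$$

**Lemma 4.1** *Let $p\in(p_0,1]$. For each realization of Algorithm 2.1 in which $\|g_l\|>\epsilon$ for all $l\le k$,*

$$\sum_{l<k:\ \alpha_l<\bar\alpha}(p-y_l)+\frac2{p_0}\sum_{l<k}w_l\ \ge\ (p-p_0)k-2\Gamma.$$

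**Proof.** Write $a=\ln\gamma$ and $b=\ln(1/\theta)$, so that $p_0=b/(a+b)$. Let

$$\Phi_l^+=\max\{\ln(\alpha_l/\bar\alpha)+b,\,0\},\qquad\Phi_l^-=\max\{a-\ln(\alpha_l/\bar\alpha),\,0\}.$$

Then $\Phi:=\Phi_0^++\Phi_0^-\le|\ln(\alpha_0/\bar\alpha)|+a+b$. Among the iterations $l<k$, let $S$ count the successful ones with $\alpha_l\ge\theta\bar\alpha/\gamma$, and let $U$ count the unsuccessful ones with $\alpha_l\ge\bar\alpha$.

The quantity $\Phi_l^+$ can increase only at an iteration counted by $S$, and then by at most $a$. It decreases by $b$ at each iteration counted by $U$. Hence $bU\le\Phi_0^++aS$, and the number of iterations with $\alpha_l\ge\bar\alpha$ is at most

$$U+S\le\Phi/b+S/p_0.\tag{10}$$

If $\alpha_l<\bar\alpha$, the cap $\alpha_{\max}$ is inactive and $\Phi^-_{l+1}-\Phi_l^-=(a+b)(p_0-y_l)$. If $\alpha_l\ge\bar\alpha$, then $\Phi_l^-$ can increase only at an iteration counted by $U$, and then by at most $b$. Since $\Phi_k^-\ge0$,

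$$\sum_{l<k:\ \alpha_l<\bar\alpha}(p_0-y_l)\ge-\frac{\Phi_0^-+bU}{a+b}\ge-\frac{\Phi+aS}{a+b}\ge-\frac\Phi b-\frac S{p_0}.\tag{11}$$

From (10), (11), and $p-p_0\le1$, we obtain

$$\sum_{l<k:\ \alpha_l<\bar\alpha}(p-y_l)\ge(p-p_0)k-\frac{2\Phi}b-\frac{2S}{p_0}.$$

Finally, at most $\beta/h$ iterations decrease $f$ by more than $h$, so $S\le\beta/h+\sum_{l<k}w_l$. □

The next result applies to any distribution of the polling sets.

**Proposition 4.1** *Let $p\in(p_0,1]$, and suppose that for every $l$, almost surely,*

$$\mathbb P(Y_l=1\mid\mathcal F_l)\ge p\quad\text{on }\{\mathcal A_l<\bar\alpha,\ \|G_l\|>\epsilon\},\tag{12}$$

$$\mathbb P(W_l=1\mid\mathcal F_l)\le p_0(p-p_0)/4.\tag{13}$$

*Then, for every $k\ge8\Gamma/(p-p_0)$,*

$$\mathbb P\left(\|\tilde G_k\|\le\epsilon\right)\ge1-\exp\left[-\frac{p_0^2(p-p_0)^2}{72}\,k\right].$$

**Proof.** Let $V_l=(p-Y_l)\mathbf 1\{\mathcal A_l<\bar\alpha,\|G_l\|>\epsilon\}+2W_l/p_0$. By (12) and (13), $\mathbb E(V_l\mid\mathcal F_l)\le(p-p_0)/2$. Moreover, $V_l$ takes values in a fixed interval of length at most $3/p_0$.

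If $\|\tilde G_k\|>\epsilon$, Lemma 4.1 gives $\sum_{l<k}V_l\ge3(p-p_0)k/4$. The sum then exceeds the sum of its conditional means by at least $(p-p_0)k/4$. The Azuma–Hoeffding inequality bounds the probability of this event by $\exp[-2((p-p_0)k/4)^2/(9k/p_0^2)]$. □

If $\rho$ is positive and non-decreasing, the choice $h=\rho(\theta\bar\alpha/\gamma)$ makes $W_l=0$. This is the situation treated in [6]. Lemma 3.5 allows a choice of $h$ that does not rely on $\rho$ being positive.

### 4.2 Global rate

We can now state the main result.

**Theorem 4.1** *Let Assumptions 2.1–2.3 hold, let $\epsilon>0$, and let $(q,L)$ be as in (a), (b), or (c). Suppose that*

$$1-(1-q)^m>p_0.\tag{14}$$

*There are constants $\tau\in(0,1]$ and $C\ge1$, depending only on $\gamma$, $\theta$, $m$, and $q$, with the following property. If $\kappa=\tau/\sqrt n$, $0<\bar\alpha\le\min\{\varphi_L(\kappa\epsilon),\alpha_{\max}/\gamma\}$, and*

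$$k\ge C\left(\frac{\beta}{\kappa\epsilon\bar\alpha}+\left|\ln\frac{\alpha_0}{\bar\alpha}\right|+1\right),$$

*then*

$$\mathbb P\left(\|\tilde G_k\|\le\epsilon\right)\ge1-e^{-k/C}.$$

**Proof.** Let $p$ be the midpoint of $p_0$ and $1-(1-q)^m$. Let $C_0$ be an absolute constant valid in Lemmas 3.4 and 3.5. Choose $\tau$ so small that

$$1-(1-q+C_0\tau^{2/5})^m\ge p,\qquad mC_0\tau^{1/3}\le p_0(p-p_0)/4.$$

Since $f(X_l)\le f(x_0)$ and the $m$ directions are independent, Lemma 3.4 gives (12).

Set $s=\theta\bar\alpha/(\gamma\sqrt n)$ and $h=\tau s\epsilon=(\theta/\gamma)\kappa\epsilon\bar\alpha$. Since $\bar\alpha\le n\kappa\epsilon/L$ and $L\ge\Lambda$, we have $s\le\tau\epsilon/\Lambda$. If $W_l=1$, then $\mathcal A_l/\sqrt n\ge s$, and one of the $m$ polling points has its value in $[f(X_l)-h,f(X_l)]$ and a gradient of norm larger than $\epsilon$. Lemma 3.5 and a union bound give (13). The conclusion follows from Proposition 4.1. □

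In cases (b) and (c), condition (14) is exactly $m>m_0$. In case (a) it reads $m>m_0/\log_2[1/(1-q_*)]$, and it holds when $m>1.82\,m_0$. Case (a) therefore covers $m=2$ with $\gamma=2$ and $\theta=1/2$, as well as $m=1$ with the one-fifth rule $p_0=1/5$.

The denominator $\kappa\epsilon\bar\alpha$ plays the role that $\rho(\bar\alpha)$ has in [6, Theorem 4.1]. This is why a small forcing function does no harm. For example, if $\rho(\alpha)=\alpha^r$ with $r>2$, cases (a) and (c) give the order $\epsilon^{-2}$ as $\epsilon\to0$, whereas [6] gives $\epsilon^{-r}$.

In the next two corollaries, $C$ again depends only on $\gamma$, $\theta$, $m$, and $q$.

**Corollary 4.1** *Under the assumptions of Theorem 4.1, let $\alpha_{\max}=\infty$ and $\rho(\alpha)=c\alpha^2/2$ with $c\ge0$. Define $M=L+nc$ and*

$$N_\epsilon=\frac{M\beta}{\epsilon^2}+\left|\ln\frac{M\alpha_0}{\sqrt n\,\epsilon}\right|+1.$$

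*Then $\mathbb P(K_\epsilon>k)\le e^{-k/C}$ for every $k\ge CN_\epsilon$. In cases (a) and (c), for every $k\ge C(1+|\ln(M\alpha_0^2/(n\beta))|)$,*

$$\mathbb P\left(\|\tilde G_k\|\le C\sqrt{M\beta/k}\right)\ge1-e^{-k/C}.$$

**Proof.** For the first claim, take $\bar\alpha=\tau\sqrt n\,\epsilon/M\le\varphi_L(\kappa\epsilon)$ in Theorem 4.1. Let $C_1$ be the resulting constant.

For the second, note that $M$ does not depend on $\epsilon$ in cases (a) and (c), and take $\epsilon=\sqrt{2C_1M\beta/k}$. Then

$$C_1N_\epsilon\le\frac k2+\frac{C_1}2\left(\left|\ln\frac{M\alpha_0^2}{n\beta}\right|+\ln(2C_1k)+2\right).$$

This is at most $k$ under the stated condition, if $C$ is large enough. □

### 4.3 High probability and expected complexity

**Corollary 4.2** *In the setting of Corollary 4.1, let $K^f_\epsilon$ be the number of function evaluations made until iterate $K_\epsilon$ is obtained. Then $\mathbb E K_\epsilon^f\le CN_\epsilon$ and, for every $\delta\in(0,1)$,*

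$$\mathbb P\left(K_\epsilon^f\le C[N_\epsilon+\ln(1/\delta)]\right)\ge1-\delta.$$

**Proof.** We have $K_\epsilon^f\le1+mK_\epsilon$. Sum the tail bound of Corollary 4.1 over $k$ for the first claim, and invert it for the second. □

## 5 Discussion and extensions

### 5.1 Normalized directions

Lemma 3.5 uses the fact that a Gaussian step is a sum of independent Gaussian steps, which has no analogue on the sphere. With sufficient decrease that lemma is not needed, and we obtain a result for the polling sets used in [6].

**Proposition 5.1** *Let Assumption 2.1 hold with $n\ge2$. Let each $\mathfrak D_k$ consist of $m>m_0$ independent uniform unit vectors, independent of $\mathcal F_k$. Let $\alpha_{\max}=\infty$, $\rho(\alpha)=c\alpha^2/2$ with $c>0$, and $M=\Lambda\ln(e+\Lambda\beta\epsilon^{-2})+nc$. For a constant $C$ depending only on $\gamma$, $\theta$, and $m$, we have $\mathbb P(K_\epsilon>k)\le e^{-k/C}$ whenever*

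$$k\ge C\left(\frac{M^2}{nc}\,\frac{\beta}{\epsilon^2}+\left|\ln\frac{M\alpha_0}{\sqrt n\,\epsilon}\right|+1\right).$$

**Proof.** Let $\omega$ be uniform on the unit sphere. We repeat Subsection 3.1 with $\sqrt n\,\omega$ in place of $Z$, and with an orthonormal basis $\{H_i\}$ of spherical harmonics in place of the Hermite basis.

Apply Green's identity to $f(x+\cdot)-f(x)$ and the homogeneous harmonic extension of $H_i$ on the ball of radius $\sqrt n\,\sigma$. This gives (8) with

$$v_i(\sigma)=n\int_0^1t^{n+j-1}\,\mathbb E\left[\Delta f(x+t\sqrt n\,\sigma\omega)H_i(\omega)\right]dt.$$

By Minkowski's inequality, $\sum_iv_i(\sigma)^2\le\Lambda^2$. The proofs of (7) and of the first two bounds in (6) therefore apply unchanged.

A homogeneous quadratic $Q$ satisfies $Q(Z)=\|Z\|^2Q(Z/\|Z\|)$, with independent factors. Hence the inequality $\|Q\|_{L^2}\le C\|Q\|_{L^1}$ passes to the sphere, and so does Lemma 3.2.

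Let $\tau\le1/8$, $\bar\alpha=\tau\sqrt n\,\epsilon/M$, $\alpha<\bar\alpha$, and $\sigma=\alpha/\sqrt n$. Suppose that $f(x)\le f(x_0)$ and $\|g\|>\epsilon$. Then $\rho(\alpha)\le\tau\sigma\epsilon$ and

$$\left\|f(x+\alpha\omega)-f(x)-\alpha g^\top\omega\right\|_{L^2}=\mathcal O(\sqrt\tau\,\sigma\epsilon),$$

with an absolute constant. By [6, Lemma B.2], $\mathbb P(g^\top\omega\le-t\|g\|/\sqrt n)\ge1/2-t/\sqrt{2\pi}$ for $0\le t\le\sqrt n$. Take $t=2\tau^{1/3}$, and apply Chebyshev's inequality to the error at level $\tau^{1/3}\sigma\epsilon$. Each direction then succeeds with probability at least $1/2-\mathcal O(\tau^{1/3})$.

Since $1-2^{-m}>p_0$, condition (12) holds with some $p>p_0$ once $\tau$ is small. Apply Proposition 4.1 with $h=\rho(\theta\bar\alpha/\gamma)$, for which $W_l=0$. □

### 5.2 Optimality of the rate

When $nc\le\Lambda$, the leading term in case (a) is $\Lambda\beta\epsilon^{-2}$. In high dimension, no method based on function values has a better order. The argument is that of Peng, Tang, and Jia [14]. We include it because we need a version that covers all evaluated points.

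**Proposition 5.2** *Let $N=\lfloor\Lambda\beta/(2\epsilon^2)\rfloor$ satisfy $1\le N\le n$, and fix $k$. For every randomized algorithm that uses only function values, there is a convex quadratic $f$ with $\Delta f=\Lambda$ and $f(0)-\min f=\beta$ such that, with probability at least $1-4k/(3N)$, the first $k$ evaluated points all have gradient norm larger than $\epsilon$.*

**Proof.** Assume $k<N$, and fix the random choices of the algorithm. Let $\Pi$ be the projection onto the first $N$ coordinates, and let $v$ be uniform on the sphere of radius $r=\sqrt{2N\beta/\Lambda}$ in $\mathbb R^N$. Take $f(x)=\Lambda\|\Pi x-v\|^2/(2N)$. Then $\|\nabla f(x)\|\le\epsilon$ implies $\|\Pi x-v\|\le r/2$.

An evaluation at $x$ reveals only $v^\top\Pi x$. Orthonormalize the projected evaluation points in order, adding a new unit vector whenever one is dependent. This gives $e_1,\ldots,e_k$, each determined by the earlier products $v^\top e_i$. By rotational invariance, $\mathbb E\sum_i(v^\top e_i)^2=kr^2/N$. A point of their span within distance $r/2$ of $v$ exists only if this sum is at least $3r^2/4$. Markov's inequality and averaging over the random choices complete the proof. □

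### 5.3 One-sided bounds on the Laplacian

Negative curvature usually helps a descent method, so one might expect $\Delta f\le\Lambda$ to be enough for (2). With simple decrease it is not.

**Proposition 5.3** *Let Assumption 2.3 hold, with $\rho=0$, $\alpha_{\max}=\infty$, $x_0=0$, and $\alpha_0=\sqrt n$. For every $k\ge1$ and all large $n$, there is $f\in C^\infty(\mathbb R^n)$ with $\Delta f\le1$, $f(0)-\inf f\le2$, and $\mathbb P(K_1>k)\ge1/2$.*

**Proof.** Let $u=\|x\|^2/n$, $t_l=\sum_{i<l}\gamma^{2i}$, and $B=8km^k$. Take a smooth $\chi\ge0$ that equals one on $[-1,1]$ and vanishes outside $[-2,2]$. Define

$$\chi_1(u)=\sum_{l=0}^k\chi\big(n^{1/3}(u-t_l)\big),\qquad\chi_2(u)=\sum_{l=0}^k\chi\big(n^{1/3}(u-t_l)/2\big),$$

$$f(x)=e^{-u}+Bn^{-1/6}\chi_1(u)\sin(n^{1/6}x_1)-B'n^{1/6}\int_0^u\chi_2(t)\,dt,$$

where $x_1$ denotes the first coordinate. All asymptotics below are for $n\to\infty$.

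A function $F(u)$ has Laplacian $2F'+4uF''/n$. The first term of $f$ thus has Laplacian at most $4/n$. The Laplacian of the second is $\mathcal O(n^{1/6})$ and vanishes off the support of $\chi_1$, on which $\chi_2=1$. That of the third is $-2B'n^{1/6}\chi_2+o(1)$. For a large enough constant $B'$ we obtain $\Delta f\le1$. Also, $f=e^{-u}+o(1)$ uniformly, so the gap is at most $2$.

If the first $l-1$ iterations succeed, every polling point of the next one is among $m^l$ sums of Gaussian steps, each with law $N(0,t_lI)$. With probability tending to one, all these sums, for all $1\le l\le k$, satisfy $|u-t_l|<n^{-1/3}$. On this event the first $k$ iterations succeed, since $f=e^{-t_l}+o(1)$ at these points. Moreover, $\partial_1f=B\cos(n^{1/6}x_1)+o(1)$ there.

For each sum, the probability that $|\cos(n^{1/6}x_1)|\le2/B$ tends to $(2/\pi)\arcsin(2/B)\le2/B$. There are at most $km^k$ sums, and $\partial_1f(0)=B$. Hence $\mathbb P(K_1>k)\ge3/4-o(1)$. □

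## 6 Concluding remarks

With Gaussian polling, the complexity of direct search is governed by a two-sided bound on the Laplacian. The Lipschitz continuity of the gradient and the sufficient decrease condition can both be dropped, and the failure probability remains exponentially small. With simple decrease, uncapped step sizes, and $m>1.82\,m_0$, the method attains the order $\Lambda\beta\epsilon^{-2}$ without knowing any of these quantities, up to an additive logarithmic term for the initial step size.

### Open issues

When $m>m_0$ but (14) fails for $q=q_*$, we do not know whether the logarithm in case (b) is necessary. The constant in Lemma 3.3 is sharp, so removing it seems to require following several iterations near a saddle point. We have also not proved (2) for unit directions with simple decrease. Finally, Lemma 3.1 uses the Laplacian at all scales, and it would be useful to require the bound only near the initial level set.

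## A Proof of Lemma 3.3

We deform the Fourier inversion integral onto a path of steepest descent. Paths of this kind are used by Kwaśnicki [11] for Lévy processes with completely monotone jumps.

Replacing $P$ by $-P$, we bound $\mathbb P(P>0)$. After a rotation, $P=\sum_i[b_iZ_i+c_i(Z_i^2-1)/2]$, with $\bar c:=\max_i|c_i|=2\|A\|$. The law of $P$ has no atoms. For imaginary $s$ we have $\mathbb Ee^{sP}=e^{\Psi(s)}$, where

$$\Psi(s)=\frac12\sum_i\left[\frac{b_i^2s^2}{1-c_is}-\ln(1-c_is)-c_is\right]=\int\frac{s^2}{1-us}\,\mu(du).\tag{15}$$

Here $\mu$ is the sum over $i$ of an atom of mass $b_i^2/2$ at $c_i$ and of the density $|u|/2$ on the segment between $0$ and $c_i$. Its total mass is $\|P\|_{L^2}^2/2$. The function $\Psi$ is holomorphic in the upper half-plane.

**Step 1: the path.** Write $s=re^{i\phi}$, $t=\cos\phi$, and $D_t(v)=1-2tv+v^2$. Since $e^{2i\phi}=2te^{i\phi}-1$, we have $\Psi(s)=e^{i\phi}E-T$, with

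$$E=\int\frac{(2t-ur)\,r^2}{D_t(ur)}\,\mu(du),\qquad T=\int\frac{r^2}{D_t(ur)}\,\mu(du)>0.$$

For fixed $r$, $\partial E/\partial t=\int2r^2D_t(ur)^{-2}\mu(du)>0$. As $t\uparrow1$, the integrand of $E$ increases to $r^2(2-ur)/(1-ur)^2$.

Let $c_+=\max\{0,c_1,\ldots,c_n\}$. If $rc_+<1$, this limit is positive on the support of $\mu$. If $rc_+\ge1$, its integral is $+\infty$, because $\mu$ has a density bounded away from zero just to the left of $1/r$. So $E>0$ for $t$ near $1$. By symmetry, $E<0$ for $t$ near $-1$.

Hence, for each $r>0$, there is a unique angle $\phi(r)\in(0,\pi)$ with $E=0$, and it depends smoothly on $r$. On the path $s(r)=re^{i\phi(r)}$ we have $\Psi=-T$. The equation $E=0$ says that $2t$ is a weighted mean of the values $ur$, so

$$2|\cos\phi(r)|\le r\bar c.\tag{16}$$

In particular, $\phi(r)\to\pi/2$ and $T\to0$ as $r\to0$. On the path, $\partial_\phi\operatorname{Im}\Psi=\sin\phi\,\partial_\phi E\ne0$, so $\Psi'\ne0$ there. Thus $T$ has a nonzero derivative along the path, and it is strictly increasing in $r$.

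**Step 2: an integral formula.** We claim that $\operatorname{Re}\Psi\to-\infty$ as $r\to\infty$, uniformly on the circular arc from $ir$ to $s(r)$. By (15), uniformly for large $|s|$ in the upper half-plane,

$$\Psi(s)=a_2s^2+a_1s-a_0\ln|s|+\mathcal O(1),$$

where $a_1$ is real, $a_0,a_2\ge0$, and $a_0+a_2>0$. There are three cases.

- If $a_2>0$, the fact that $\Psi(s(r))$ is real and negative forces $\phi(r)\to\pi/2$, and the claim follows.
- If $a_2=a_1=0$, the claim is immediate.
- If $a_2=0$ and $a_1\neq0$, then $\operatorname{Im}\Psi(s(r))=0$ gives $\operatorname{Im}s(r)=\mathcal O(1)$. Then $\Psi(s(r))<0$ forces $a_1\operatorname{Re}s(r)<0$ for large $r$. Hence $a_1\operatorname{Re}s\le0$ on the whole arc, and the claim follows again.

In particular, $T\to\infty$, and we may regard $\phi$ as a function of $T\in(0,\infty)$.

The inversion formula [4] states that

$$\mathbb P(P>0)=\frac12+\frac1\pi\int_0^\infty\operatorname{Im}e^{\Psi(iy)}\,\frac{dy}y.$$

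By Cauchy's theorem, we may move the integral of $e^{\Psi(s)}ds/s$ from the imaginary axis to the path. The small connecting arc contributes nothing in the limit because its angle tends to zero, and the large one contributes nothing by the claim. On the path, the imaginary part of the integrand is $e^{-T}d\phi$. Integration by parts gives

$$\mathbb P(P>0)=\frac1\pi\int_0^\infty\phi(T)\,e^{-T}\,dT.\tag{17}$$

**Step 3: the bound $q_*$.** For $t\in(0,1)$, let $w_t$ be the measure with density $v/(2D_t(v))$ on $(0,\infty)$. The function $r\mapsto\int_0^r(2t-v)\,dw_t$ first increases and then decreases to $-\infty$. Let $r_t$ be its unique positive zero, and let $T_t=w_t([0,r_t])$.

The path of $P_*=(Z_1^2-1)/2$ has $\cos\phi>0$, and it meets the ray $\cos\phi=t$ exactly once, at $r=r_t$ and $T=T_t$. Its angle $\phi_*$ is therefore a continuous bijection from $(0,\infty)$ onto $(0,\pi/2)$. It is decreasing, and $\phi_*(T_t)=\arccos t$. By (17), it suffices to prove $\phi(T)\ge\phi_*(T)$ for all $T$. This is clear if $\cos\phi(T)\le0$. Otherwise it amounts to $T\ge T_t$, where $t=\cos\phi(T)$.

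Let $r$ be the corresponding radius, and let $w$ be the image of $r^2\mu(du)/D_t(ur)$ under $u\mapsto v=ur$. This measure has mass $T$ and mean $2t>0$. It is supported in $(-\infty,\varrho]$, where $\varrho=rc_+$, and it dominates $w_t$ on $[0,\varrho]$. It follows that $\varrho>2t$.

If $\varrho\ge r_t$, then $T\ge T_t$ at once. If $\varrho<r_t$, let $w'=w-w_t|_{[0,\varrho]}\ge0$. Then

$$(\varrho-2t)\,w'(\mathbb R)\ge\int(v-2t)\,dw'=\int_0^\varrho(2t-v)\,dw_t=\int_\varrho^{r_t}(v-2t)\,dw_t\ge(\varrho-2t)\,w_t([\varrho,r_t]).$$

Thus $T=w_t([0,\varrho])+w'(\mathbb R)\ge T_t$, as required. We conclude that $\mathbb P(P>0)\ge\mathbb P(P_*>0)=q_*$.

**Step 4: the second bound.** Scale $P$ so that $\|P\|_{L^2}^2=2$. Then $\mu$ has mass one and $T\ge r^2/(1+r\bar c)^2$. If $\bar c\sqrt T\le1/2$, this gives $r\le2\sqrt T$, and (16) gives $|\cos\phi|\le\bar c\sqrt T$. Otherwise $|\cos\phi|\le1\le2\bar c\sqrt T$.

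In both cases $|\phi-\pi/2|\le\frac\pi2|\cos\phi|\le\pi\bar c\sqrt T$. By (17), $\mathbb P(P>0)\ge1/2-\bar c$. Finally, $\bar c=2\sqrt2\,\|A\|/\|P\|_{L^2}\le3\|A\|/\|P\|_{L^2}$. □
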